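# Sequential Feature Recovery from Two Symmetries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the recovery theorem of Wortsman Zurich, Tabanelli, Dandi, Krzakala and Loureiro. It says that a spectral method finds a latent feature of strength $a_k$ in a power-law hierarchical target at sample size $d^q/a_k^2$. We do not expand eigenvectors and we compute no cumulants. Above the threshold, neighbouring features are separated by two symmetries of the teacher: flipping one direction, and exchanging two. Below the threshold, we resample one direction. The non-recovery half of the theorem is obtained over its whole range, for every eigenvector. The recovery half is false as printed, and we give three counterexamples. We prove it with the announced rate, free of logarithms, once the three corresponding corrections are made.

## 1 Introduction

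How many samples are needed to learn the $k$-th most important feature of a structured target? Wortsman Zurich et al. (2026), cited below as [W], study this question for a teacher built from degree-$q$ Hermite features with strengths $a_k\propto k^{-\gamma}$. Their main result, Theorem 3.1, places the transition of a spectral estimator for feature $k$ at $n_k=d^q/a_k^2$. Their scaling laws are then derived by summing over the features not yet learned.

The difficulty is that consecutive spikes are only about $a_k/k$ apart, whereas the noise near the threshold has norm comparable to $a_k$. The argument of [W] expands the eigenvectors by contour integration. It controls the terms through Malliavin calculus, cumulants and iterated tensor contractions, and applies the Paley–Zygmund inequality to the first-order term for the converse.

The key idea here is that the effect of the noise need not be computed. It is enough to know that the noise treats neighbouring features alike, and this follows from symmetry. The labels do not change when a teacher direction is negated, so the matrix coupling different spikes is diagonal on average. They barely change when two directions of similar weight are exchanged, so its diagonal is nearly constant. The Gaussian Poincaré inequality turns these averages into estimates.

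Our **main contributions** are:

- A proof of recovery of each individual direction, for growing $k$, from these two symmetries and diagonal dominance.
- A proof of non-recovery that uses no perturbation series. Such a series is not available below the threshold, where the noise exceeds the spike.
- A replacement of the cumulant computations by one observation about graphs.
- Counterexamples showing where the printed statement must be amended.

No lemma of [W] is used.

## 2 Setting

Fix $q\ge1$ and $\gamma,\varepsilon>0$. For $x\sim\mathcal N(0,I_d)$, let $F=\mathrm{He}_q(x)$ be the normalized Hermite tensor. We identify symmetric tensors isometrically with $\mathbb R^D$, where $D=\binom{d+q-1}{q}\asymp d^q$, so that $\mathbb E FF^\top=I$. The teacher has $m=\lfloor d^\varepsilon\rfloor$ hidden directions ($d_1$ in [W]).

- **First layer.** $h_i=\langle A_i,F\rangle$ for $i\in[m]$, with independent $A_i\sim\mathcal N(0,I_D/D)$. We put $\bar A_i=A_i/\|A_i\|$. In [W] the variance is written $d^{-q}$, but the computations there use $\|A_i\|\to1$, which is our normalization.
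- **Second layer.** $S=2^{-1/2}\sum_i\lambda_i(h_i^2-1)$, where $\lambda_i=z_ia_i$, the $z_i$ are independent uniform signs, $a_i=Z_\gamma i^{-\gamma}$, and $\sum_i a_i^2=1$.
- **Output.** $y=g(S)$. We write $\nu=\mathbb E g'(Z)$ for $Z\sim\mathcal N(0,1)$.

**Notation.** Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants never depend on $d,n,k$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm. We write $X\prec Y$ if $\mathbb P(|X|>d^\tau Y)=O(d^{-p})$ for all fixed $\tau,p>0$.

### 2.1 The spectral algorithm

From $n$ independent samples, the algorithm forms
$$\widehat C=\frac1{\sqrt2\,n}\sum_{\mu=1}^ny_\mu\,(F_\mu F_\mu^\top-I)$$
and keeps the $m$ eigenvectors whose eigenvalues have largest modulus. Spikes occur on both sides of the bulk, so the phrase "$k$-th eigenvector" needs a convention. We match eigenvalues to weights in their order on the real line.

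**Definition 2.1.** Let $r_k=\#\{i\le k:z_i=z_k\}$. Then $u_k$ is a unit eigenvector for the $r_k$-th largest eigenvalue of $\widehat C/(\nu\lambda_k)$.

### 2.2 Further related work

**Hierarchical models.** The estimator is due to Tabanelli et al. (2026), who control its projection on the teacher directions and conjecture recovery by its eigenvectors. Defilippis et al. (2026) study sequential recovery in multi-index models. Our Lemma A.4 is related to the approximate Stein lemma of Wang et al. (2023).

**Outliers and small gaps.** Reducing outliers to a small matrix of resolvent entries is standard (Benaych-Georges and Nadakuditi, 2011; Knowles and Yin, 2013). Controlling a perturbation by the sum of inverse relative gaps, here $k\log k$, is the relative-rank idea of Jirak and Wahl (2018). The combination of Duhamel's formula with the Poincaré inequality follows Lytova and Pastur (2009).

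**Bulk spectra and Wiener chaos.** Lemma B.3 adapts the leave-one-out proof of the Marchenko–Pastur law (Bai and Zhou, 2008; Bryson et al., 2021). Appendix C.1 iterates the Stein–Malliavin identity (Nourdin and Peccati, 2012). The mechanism of Proposition 3.2(b) is known from phase retrieval (Chen and Candès, 2015).

## 3 Main Theorem

**Assumption 3.1 (Readout regimes).** One of the following holds:

(i) $g(t)=t$ and $\gamma>0$;

(ii) $0<\gamma<1/2$ and $\nu\ne0$, where $g$ is locally Lipschitz and nonzero almost everywhere, and $g'$ has polynomial growth.

In regime (ii), [W] states no regularity condition and gives its proofs for polynomial $g$. Our assumption covers all those polynomials, and also $\tanh$.

**Theorem 3.1 (Weak Recovery).** *Suppose Assumption 3.1 holds and $\varepsilon<q/2$. Let $k=k(d)\in[m]$ and $n_k=d^qk^{2\gamma}/Z_\gamma^2$.*

1. ***Sufficient sample complexity.** There is $K=K(q,g)$ such that, if $n\ge d^q\log^Kd$, then for every fixed $\tau>0$, w.h.p.*
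$$1-|\langle u_k,\bar A_k\rangle|\le C\Big(\frac{n_k}{n}+d^\tau\beta_k\Big),\qquad \beta_k=\frac{k^2+m}{d^q}+\frac{\mathbf 1_{q\ge2}}{d^2a_k^2}.\tag{3.1}$$
2. ***Necessary sample complexity.** If $n=O(d^{-\delta}n_k)$ for a fixed $\delta>0$, then $\langle u_k,\bar A_k\rangle\to0$ in probability. The same holds for any unit eigenvector of $\widehat C$ selected using the data and the signs.*

The full proof occupies Appendices A and B. Appendix C.1 is needed only for non-polynomial $g$.

**Sketch of the proof.** Subtract from $\widehat C$ the spikes comparable to $\lambda_k$, and call the rescaled remainder $N$. The eigenvalue equation becomes a small linear system with coefficients $R_{ij}=A_i^\top(\theta-N)^{-1}A_j$. Flipping $A_j$ shows that $R_{ij}\prec D^{-1/2}$ for $i\ne j$. Exchanging $A_j$ and $A_k$ shows that $R_{jj}-R_{kk}$ is negligible next to the gap $|j-k|/k$. Since $k\log k\ll\sqrt D$, the system is dominated by its diagonal, and its solution concentrates on coordinate $k$.

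For the converse, resampling $A_k$ moves $\widehat C$ by about $a_k$, which is much less than the width of the bulk. An eigenvector can therefore correlate with $A_k$ only if a positive fraction of the spectrum lies in a very short interval. A trace identity rules this out. ∎

**Remark 3.1 (Comparison with [W]).** Part 2 contains the printed statement. Part 1 is printed with the bound $O(n_k/n)$ alone and no condition on $n$, although the estimates in the appendix of [W] carry a term $m^2/d^q$ and logarithmic factors. We do not prove that version, because it is false.

**Proposition 3.2.** *Let $g(t)=t$ and $k=1$.*

*(a) For $q=1$ and $n$ growing fast enough, $1-|\langle u_1,\bar A_1\rangle|$ is not $O(n_1/n)$.*

*(b) For $q=\gamma=1$ and $n=\lceil d\sqrt{\log d}\rceil=\omega(n_1)$, the overlap tends to zero in probability.*

*(c) For $q=6$, $\varepsilon=5/2$, $\gamma=1/20$ and $n=\lceil dn_1\rceil$, the overlap is $o(1)$ with probability bounded away from zero. Here $a_1\asymp d^{-9/8}$.*

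Thus one needs a term independent of $n$, some logarithmic oversampling of $d^q$, and a restriction on features weaker than $1/d$.

**Remark 3.2 (The printed conclusions).** The condition $n\ge d^q\log^Kd$ can be dropped when $a_k^{-2}\ge\log^Kd$, because (3.1) is trivial for $n\le n_k$. This is always the case for $\gamma<1/2$. The printed rate $O(n_k/n)$ holds for $n$ up to $d^{-\tau}n_k/\beta_k$.

If $q=1$, or if $a_k\ge d^{-1+c}$ for some $c>0$, then $\beta_k$ is polynomially small, and (3.1) gives overlap $1-o(1)$ at $n=\omega(n_k)$. This covers every $k\le m$ when $\varepsilon\max(\gamma,1/2)<1$, which includes all the parameters simulated in [W].

## 4 Discussion and Future Directions

Small gaps do not shift the recovery threshold, because features of nearly equal strength are nearly exchangeable. For $q\ge2$ there is a separate obstacle: the population matrix has a non-Gaussian part of size up to $1/d$, which can hide weaker features. It would be interesting to remove it by preprocessing the data. We have not revisited the prediction error of the later stages of the algorithm ([W], Theorem 3.2).

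## A Preliminary Results

Rescaling $g$ does not change $u_k$, so we assume $\nu=1/\sqrt2$. We regard $h_i,S,y$ as functions of the feature vector, and also evaluate them at $\xi\sim\mathcal N(0,I_D)$. With the teacher held fixed, put
$$\widehat T(\psi)=\frac1n\sum_\mu\psi(F_\mu)F_\mu F_\mu^\top,\qquad T(\psi)=\mathbb E\,\psi(F)FF^\top,\qquad T_0(\psi)=\mathbb E\,\psi(\xi)\xi\xi^\top.$$
The matrix $M=\widehat T(y)$ has the same eigenvectors as $\widehat C$, in the same order. For $I\subset[m]$ let $H_I=\sum_{i\in I}\lambda_iA_iA_i^\top$, and let $H=H_{[m]}$. Finally, let $\chi=\|F\|^2/D$.

### A.1 Standard tools

Besides textbook linear algebra and probability, we use the following facts.

**(T1)** A polynomial $P$ of degree $\ell$ in independent Gaussians, or in independent signs, satisfies $\|P\|_p\le(p-1)^{\ell/2}\|P\|_2$ for $p\ge2$ (hypercontractivity). By Cauchy–Schwarz it follows that $\|T(\psi)\|\lesssim\|\psi(F)\|_2$, and likewise for $T_0$.

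**(T2)** If $\phi$ is locally Lipschitz and $X\sim\mathcal N(0,s^2I)$, then $\|\phi(X)-\mathbb E\phi(X)\|_p\le C_p\,s\,\|\nabla\phi(X)\|_p$ (Pisier, 1986).

**(T3)** For symmetric $q$-tensors $B_1,\dots,B_{2\ell}$, the moment $\mathbb E\prod_i\langle B_i,F\rangle$ equals $(q!)^{-\ell}$ times the sum of the contractions over all pairings of their legs in which no tensor is joined to itself (Wick's formula; Janson, 1997, Chapter 3).

**(T4)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(T5)** Let $X_1,\dots,X_n\in\mathbb R^D$ be i.i.d., centered and isotropic, with $n\ge2D$ and $\mathbb E\langle X_1,v\rangle^6\le B$ for all unit $v$. With probability at least $1-1/D$,
$$\Big\|\frac1n\sum_\mu X_\mu X_\mu^\top-I\Big\|\le C_B\Big(\frac1n\max_\mu\|X_\mu\|^2+\sqrt{D/n}\Big)$$
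(Tikhomirov, 2018, Corollary 2). We use this in place of the matrix Bernstein inequality only to avoid a logarithm in (3.1).

A *flattening* of a tensor is the matrix obtained by dividing its legs into two nonempty groups. Let $A$ be the matrix with rows $A_i$. By (T4), outside an event of superpolynomially small probability,
$$\|AA^\top-I\|\lesssim\sqrt{m/D},\qquad\text{and every flattening of every }A_i\text{ has norm}\lesssim d^{-1/2}.\tag{A.1}$$
For the second claim, note that $\sqrt DA_i$ is the symmetrization of a standard Gaussian tensor. Its flattenings are therefore averages of Gaussian matrices with both sides at most $d^{q-1}$.

By (A.1) and Ostrowski's theorem, the ordered nonzero eigenvalues of $H_I$ are the ordered $\lambda_i$, $i\in I$, up to factors $1+O(\sqrt{m/D})$.

### A.2 Auxiliary concentration lemmas

**Lemma A.1.** *Suppose $\|\psi(F)\|_p\le(Cp)^C$ for all $p\ge2$, and $n\ge d^q\log^Kd$ with $K$ large. Then $\|\widehat T(\psi)-T(\psi)\|\lesssim\sqrt{D/n}$ with probability $1-O(1/D)$.*

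**Proof.** Writing $\psi=(1+\psi_+)-(1+\psi_-)$, we may assume $\psi\ge1$, so that $I\preceq T(\psi)\preceq CI$. Apply (T5) to $X=\pm\sqrt\psi\,T(\psi)^{-1/2}F$, with an independent random sign. Markov's inequality with $p=2\log n$ gives $\max_\mu\|X_\mu\|^2\le D\log^{C'}n\lesssim\sqrt{nD}$ with probability at least $1-1/n$. ∎

**Lemma A.2.** *For a fixed complex symmetric matrix $B$, we have $\|F^\top BF-\operatorname{tr}B\|_p\le C_pDd^{-1/2}\|B\|$. In particular, $\operatorname{Var}\chi\lesssim1/d$.*

**Proof.** We have $\partial_vF=\sqrt q\,\mathrm{Sym}(v\otimes\mathrm{He}_{q-1}(x))$. Hence the gradient in $x$ has norm at most $2\sqrt q\,\|B\|\,\|F\|\,\|\mathrm{He}_{q-1}(x)\|$. Apply (T2) and (T1). ∎

**Lemma A.3.** *Fix $p$. Let $X_{\mathbf i}$, $\mathbf i\in[m]^p$, be matrices of polynomial size and of norm at most one, independent of the signs. Then $X=\sum_{\mathbf i}\lambda_{i_1}\cdots\lambda_{i_p}X_{\mathbf i}$ satisfies $\|X\|\prec1$.*

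**Proof.** Every monomial in the $\lambda_i$ has nonnegative mean. Expanding the trace therefore gives $\mathbb E\operatorname{tr}(XX^\top)^\ell\le d^C\,\mathbb E(\sum_i\lambda_i)^{2p\ell}\le C_\ell d^C$ for every $\ell$. ∎

### A.3 Gaussian replacement

**Lemma A.4.** *If $\psi$ is a monomial of fixed degree in $S,h_j^2,h_k^2$, then*
$$\|T(\psi)-T_0(\psi)\|+|\mathbb E\psi(F)-\mathbb E\psi(\xi)|\prec1/d.$$

**Proof.** Expand the power of $S$. By Lemma A.3, it suffices to prove the bound $O(1/d)$, under (A.1), when $\psi$ is a product of an even number of the $h_i$.

Expand $v^\top T(\psi)w$ by (T3), for unit vectors $v,w$. Each pairing defines a graph whose vertices are $v$, $w$ and the copies of the $A_i$. Two vertices are adjacent if they share a leg. Call a vertex *branching* if it has at least two neighbours. The remaining vertices form isolated pairs. The pairings with no branching vertex add up to exactly $v^\top T_0(\psi)w$, by Wick's formula for $\xi$.

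In any other pairing, the branching vertices are even in number and span a graph of minimum degree at least two. So there are at least four of them. Delete the edge $vw$ from this graph, if it is present. What remains has no isolated vertex and at most two leaves, so it is neither a triangle nor a star. It therefore contains two disjoint edges.

Each of these edges has an endpoint $A_i$ that uses some, but not all, of its legs on that edge. By (A.1), contracting the edge produces a tensor of Euclidean norm $O(d^{-1/2})$. By Cauchy–Schwarz, the remaining contraction is at most the product of the Euclidean norms, which is $O(1/d)$. The scalar case is the same, without $v$ and $w$. ∎

We have $\mathbb ES(\xi)=2^{-1/2}\sum_i\lambda_i(\|A_i\|^2-1)\prec D^{-1/2}$ and $\operatorname{Var}S(\xi)=\|H\|_{\rm F}^2$. Lemma A.4 thus gives, w.h.p.,
$$\mathbb E_xS^2=1+O(d^{-1/4}).\tag{A.2}$$
By (T1), Lemma A.1 then applies to any function of polynomial growth in $S,h_j,h_k$. In regime (ii), $\|H\|\asymp a_1\asymp m^{\gamma-1/2}\to0$. By Lyapunov's theorem, $S(\xi)$ then tends to $\mathcal N(0,1)$, together with its moments.

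## B Detection of Outliers

In Sections B.1–B.3 we assume $n\ge d^q\log^Kd$ and, without loss of generality, $\tau<q-2\varepsilon$. Put
$$\eta=C_0\sqrt{D/n}+d^{\tau/2-1},\qquad\zeta=d^{\tau/2}D^{-1/2},\qquad c_0=(1-2^{-\gamma})/4,$$
with $C_0\ge1$ large. Note that $\zeta k\log(2k)\to0$. We shall prove
$$1-\langle u_k,\bar A_k\rangle^2\lesssim\eta^2/a_k^2+\zeta^2(k^2+m).\tag{B.1}$$

This gives (3.1) for $q\ge2$. For $q=1$ in regime (i), we have $T=T_0$, and we omit the second term of $\eta$. For $q=1$ in regime (ii), that term is absorbed by $\zeta^2m$, since $a_k^{-2}\lesssim m$. We may assume $\eta\le c_0a_k$, as (B.1) is otherwise trivial.

### B.1 Studying the moment matrix

A superscript $(j)$ indicates that $A_j$ and $A_k$ have been exchanged, with the inputs and the weights kept fixed.

**Lemma B.1.** *The following hold w.h.p.*

*(a) $\|M-cI-\Phi(H)\|\le\eta$. Here $c$ is a scalar and $\Phi(X)=\alpha X+XBX$, where $\alpha=1+o(1)$ and $B$ is symmetric with $a_1\|B\|=o(1)$.*

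*(b) $\|M^{(j)}-M-(H^{(j)}-H)\|\le o(1)\,|\lambda_j-\lambda_k|$, uniformly in $j$.*

**Proof.** We take $g$ polynomial here; Appendix C.1 reduces the general case to this one.

(a) Lemmas A.1 and A.4 give $\|M-T_0(y)\|\le\eta$. Since $\nabla S(\xi)=\sqrt2H\xi$, Stein's identity gives
$$T_0(y)=\mathbb E[g(S)]\,I+\sqrt2\,\mathbb E[g'(S)]\,H+2H\,T_0(g''(S))\,H.$$
In regime (i), $\alpha=1$ and $B=0$. In regime (ii), $\alpha\to\sqrt2\nu=1$, $\|B\|\lesssim1$ and $a_1\to0$.

(b) Let $\Omega=A_kA_k^\top-A_jA_j^\top$. Then $H^{(j)}-H=(\lambda_j-\lambda_k)\Omega$ and $y^{(j)}-y=(\lambda_j-\lambda_k)\psi_j$, where
$$\psi_j=\frac{h_k^2-h_j^2}{\sqrt2}\int_0^1g'\big(S+s(S^{(j)}-S)\big)\,ds.$$
The same two lemmas and a union bound give $\|\widehat T(\psi_j)-T_0(\psi_j)\|=o(1)$ for all $j$.

Let $\xi^\perp$ be the component of $\xi$ orthogonal to $A_j$ and $A_k$. The argument of $g'$ is within $O(a_1)$ of $S(\xi^\perp)$ in every $L^p$, and $\operatorname{tr}\Omega=o(1)$. Either $g'$ is constant or $a_1\to0$, so
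$$\psi_j(\xi)=2^{-1/2}(\xi^\top\Omega\xi-\operatorname{tr}\Omega)\,g'(S(\xi^\perp))+o_{L^2}(1).$$
The first factor is centered, even, and independent of $\xi^\perp$. Hence $T_0(\psi_j)=\sqrt2\,\mathbb E[g'(S(\xi^\perp))]\,\Omega+o(1)=\Omega+o(1)$. ∎

### B.2 The two symmetries

Remove the spikes comparable to the $k$-th by setting
$$J=\{j\in[m]:k/2\le j\le2k,\ z_j=z_k\},\qquad N=(M-H_J)/\lambda_k.$$

**Lemma B.2.** *W.h.p., for every real $\theta$ at distance at least $c_0$ from the spectrum of $N$, the numbers $R_{ij}=A_i^\top(\theta-N)^{-1}A_j$ satisfy*
$$|R_{ij}|\le\zeta,\qquad|R_{jj}-R_{kk}|\le\zeta+o(1)\,\frac{|j-k|}k\qquad(j\in J,\ i\in[m]\setminus\{j\}).$$

**Proof.** Condition on signs with $|\sum_i\lambda_i|\le\sqrt d$, an event that holds w.h.p. The $L^p$ norms below are over the inputs and $A$. Given $x$, the $h_i$ are i.i.d. $\mathcal N(0,\chi)$. Hence $\mathbb ES^2=\mathbb E\chi^2+\frac12(\sum_i\lambda_i)^2\operatorname{Var}\chi\lesssim1$, and all moments of $y$ and $g'(S)$ are bounded. We first work with the unitary matrices $U_t=e^{\mathrm itN}$.

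*Step 1: one sample.* Let $U_t^\mu$ be $U_t$ with the $\mu$-th term of $M$ deleted. Duhamel's formula gives
$$|F_\mu^\top U_tA_i|\le|F_\mu^\top U^\mu_tA_i|+\frac{|y_\mu|\,\|F_\mu\|^2}{na_k}\,\Big|\int_0^t|F_\mu^\top U_s^\mu A_i|\,ds\Big|.$$
The vector $U^\mu_sA_i$ is independent of $F_\mu$, and $D\le na_k$. So (T1) yields $\|F_\mu^\top U_tA_i\|_p\lesssim1+|t|$.

*Step 2: the gradient.* For $l\in J$ and fixed vectors $v,w$,
$$\nabla_{A_l}(v^\top Nw)=\frac{\lambda_l}{\lambda_k}\Big[\frac1n\sum_\mu b_\mu F_\mu-(A_l^\top v)w-(A_l^\top w)v\Big],\qquad b_\mu=\sqrt2\,g'(S_\mu)h_{\mu l}(F_\mu^\top v)(F_\mu^\top w).$$
Restrict to the event $\|\widehat T(1)\|\le2$, which holds w.h.p. and does not involve $A$. On it, $\|\frac1n\sum b_\mu F_\mu\|^2\le\frac2n\sum|b_\mu|^2$. Now use $\partial U_t=\mathrm i\int_0^tU_s(\partial N)U_{t-s}\,ds$, and take $v=U_sA_i$ and $w=U_{t-s}A_j$. Step 1 and Hölder's inequality give
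$$\|\nabla_{A_l}(A_i^\top U_tA_j)\|_p\lesssim(1+|t|)^3.$$

*Step 3: flip and exchange.* The matrix $N$ is even in $A_j$. So for $i\ne j$, the variable $A_i^\top U_tA_j$ has mean zero over $A_j$. Also, $A_j^\top U_tA_j$ and $A_k^\top U_t^{(j)}A_k$ have the same law over $(A_j,A_k)$, given everything else. By (T2),
$$\|A_i^\top U_tA_j\|_p+\|A_j^\top U_tA_j-A_k^\top U^{(j)}_tA_k\|_p\lesssim(1+|t|)^3D^{-1/2}.\tag{B.2}$$
Moreover, on the event of Lemma B.1(b),
$$\|U_t^{(j)}-U_t\|\le|t|\,\|N^{(j)}-N\|\le o(1)\,|t|\,|j-k|/k.\tag{B.3}$$

*Step 4: back to the resolvent.* Take a smooth $\varphi$ supported in $(-c_0,c_0)$ with $\varphi(0)=1$. Fourier inversion and the identity $(1-e^{\mathrm isx})/x=-\mathrm i\int_0^se^{\mathrm itx}dt$ show that $(1-\varphi(x))/x=\int f(t)e^{\mathrm itx}dt$, with $f$ bounded and rapidly decreasing. Thus, for every admissible $\theta$,
$$(\theta-N)^{-1}=\int f(t)\,e^{\mathrm it\theta}\,U_{-t}\,dt.$$
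Integrating the quantities in (B.2) and (B.3) against $|f|$ gives bounds that do not involve $\theta$. Markov's inequality with $p$ large and a union bound over $i,j$ finish the proof. ∎

### B.3 Sufficient sample complexity

The rest of the argument is deterministic. Write $u=u_k$, let $\theta$ be its eigenvalue for $M/\lambda_k$, and put $c'=c/\lambda_k$.

**Step 1: rough location.** For any $I$, the matrix $\Phi(H_I)-H_I$ lies between $\pm o(1)|H_I|$ in the semidefinite order. So the nonzero eigenvalues of $\Phi(H_I)$ are $(1+o(1))\lambda_i$, $i\in I$. Furthermore,
$$\Phi(H)-H_J-\Phi(H_{J^c})=(\alpha-1)H_J+H_JBH+H_{J^c}BH_J$$
has norm $o(a_k)$. Lemma B.1(a) and Weyl's inequality now give two facts:

- $|\theta-c'-1|\le c_0+o(1)$;
- the ordered eigenvalues of $N-c'$ are within $c_0+o(1)$ of the numbers $(1+o(1))\lambda_i/\lambda_k$, $i\notin J$, completed by zeros.

For $i\notin J$ we have $|\lambda_i/\lambda_k-1|\ge4c_0$. Hence Lemma B.2 applies to $\theta$. Also, $N$ has exactly $r_k-r$ eigenvalues above $\theta$, where $r=\#\{j\in J:j\le k\}$.

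**Step 2: the small system.** Let
$$\Gamma=\operatorname{diag}(\lambda_k/\lambda_j)_{j\in J}-(R_{ij})_{i,j\in J}.$$
The matrices $\Gamma$ and $\theta-M/\lambda_k$ are the two Schur complements in
$$\begin{pmatrix}\theta-N&A_J^\top\\A_J&\operatorname{diag}(\lambda_k/\lambda_j)\end{pmatrix},$$
where $A_J$ has rows $A_j$, $j\in J$. The lower right block is positive definite. By additivity of inertia, the two complements have the same nullity, and $\Gamma$ has $r_k-r$ fewer negative eigenvalues. Since $\theta$ is the $r_k$-th largest eigenvalue of $M/\lambda_k$, *zero is the $r$-th smallest eigenvalue of $\Gamma$*.

We have $\lambda_k/\lambda_j=(j/k)^\gamma$ and $\zeta k\to0$. By Lemma B.2, $\Gamma_{jj}-\Gamma_{kk}$ therefore has the sign of $j-k$, and modulus at least $2c_1|j-k|/k$ for some $c_1=c_1(\gamma)>0$.

Let $x_\pm=\Gamma_{kk}\pm c_1/k$. Multiply $\Gamma-x_\pm$ on both sides by $\operatorname{diag}|\Gamma_{jj}-x_\pm|^{-1/2}$. The result is a diagonal matrix of signs, plus a matrix of Frobenius norm at most
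$$\zeta\sum_{j\in J}|\Gamma_{jj}-x_\pm|^{-1}\lesssim\zeta k\log(2k)=o(1).$$
So $\Gamma$ has $r-1$ eigenvalues below $x_-$ and $r$ below $x_+$. It follows that $x_-\le0\le x_+$, and hence
$$|\Gamma_{jj}|\ge c_1|j-k|/k\qquad(j\in J).\tag{B.4}$$

**Step 3: the other teacher directions.** Put $b_j=(\lambda_j/\lambda_k)\langle A_j,u\rangle$ for $j\in J$. The eigenvalue equation reads $u=(\theta-N)^{-1}\sum_{j\in J}b_jA_j$. Thus $\langle A_i,u\rangle=\sum_{j\in J}R_{ij}b_j$ for all $i\in[m]$, and in particular $\Gamma b=0$. By (B.4),
$$|b_j|\le\frac{\zeta k}{c_1|j-k|}\sum_{l\in J}|b_l|\qquad(j\in J\setminus\{k\}).$$
Summing over $j$ gives $\sum_l|b_l|\le(1+o(1))|b_k|\le2$. Therefore $|\langle A_j,u\rangle|\lesssim\zeta k/|j-k|$ for $j\in J\setminus\{k\}$, and $|\langle A_i,u\rangle|\le2\zeta$ for $i\notin J$. Altogether,
$$\sum_{i\ne k}\langle A_i,u\rangle^2\lesssim\zeta^2(k^2+m).$$

**Step 4: conclusion.** Decompose $u=\langle u,\bar A_k\rangle\bar A_k+w+P^\perp u$ orthogonally, where $P^\perp$ projects onto the orthogonal complement of all the $A_i$. By (A.1),
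$$\|w\|^2\le2\sum_{i\ne k}\langle A_i,w\rangle^2\lesssim\zeta^2(k^2+m)+m/D.$$
Since $P^\perp\Phi(H)=0$, we also have
$$a_k|\theta-c'|\,\|P^\perp u\|=\|P^\perp(M-cI-\Phi(H))u\|\le\eta.$$
As $\theta-c'\ge1/2$, this proves (B.1), and with it part 1 of Theorem 3.1. ∎

**Remark B.1.** The mean label is $c+O(\eta)$ w.h.p., by Chebyshev's inequality and Lemma A.4 (with Appendix C.1 for general $g$). So when $\eta=o(a_k)$, Step 1 shows that $u_k$ is among the $m$ eigenvectors kept by the algorithm. If $k$ is also bounded, $u_k$ is the $k$-th of them by modulus.

### B.4 Necessary sample complexity

Let $\sigma=\sqrt{D/n}$. By hypothesis, $a_k\lesssim d^{-\delta/2}\sigma$, and $n$ is at most polynomial in $d$. Let $V$ be the span of the $F_\mu$, and let $u$ be the selected eigenvector of $M$.

The data depend on $A_k$ only through its projection $P_VA_k$. The remaining component is an independent Gaussian vector, so
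$$\langle u,A_k\rangle=\langle u,P_VA_k\rangle+O_{\mathbb P}(D^{-1/2}).\tag{B.5}$$
Since $\mathbb E\|P_VA_k\|^2\le n/D$, this settles the case $n=o(D)$. After passing to subsequences, two cases remain. In each we choose a resolution $t=o(\sigma)$:

- if $n\gg D$, let $t=\sigma\max(\sqrt\sigma,1/\log d)$;
- if $n\asymp D$, let $t=\sigma/\log d$.

**Lemma B.3.** *The largest number of eigenvalues of $M|_V$ in an interval of length $2t$ is $o_{\mathbb P}(D)$.*

**Proof of Theorem 3.1, part 2.** Form $M'$ by replacing $A_k$ with an independent copy. Then $M'$ is independent of $A_k$, and it satisfies Lemma B.3. We have $\max_\mu|y_\mu-y'_\mu|\prec a_k$. Lemma A.1, applied after adding samples if necessary, gives $\|\widehat T(1)\|\lesssim\log^Kd$. Hence, w.h.p.,
$$\|M-M'\|\le\max_\mu|y_\mu-y_\mu'|\;\|\widehat T(1)\|=o(t).$$

Let $\Pi$ be the spectral projector of $M'|_V$ onto the eigenvalues within $t$ of that of $u$. Then $\|(P_V-\Pi)u\|\le\|M-M'\|/t=o(1)$. If $(v_j)$ is an orthonormal eigenbasis of $M'|_V$, Cauchy–Schwarz gives
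$$\|\Pi A_k\|^4\le\operatorname{rank}\Pi\cdot\sum_j\langle v_j,A_k\rangle^4=o_{\mathbb P}(1),$$
because the sum has mean at most $3/D$. Together with (B.5), this gives $\langle u,A_k\rangle\to0$. ∎

**Proof of Lemma B.3.** First, the labels do not concentrate at zero. Averaged over the teacher, $S$ has the law of $2^{-1/2}\sum_i\lambda_i(\chi\xi_i^2-1)$, and $\chi\to1$. This converges in law to a Gaussian if $\gamma\le1/2$, and to a series of independent continuous variables otherwise. Both limits have densities, and $g\ne0$ almost everywhere. So
$$\lim_{s\to0}\limsup_d\mathbb P(|y|\le s)=0.\tag{B.6}$$
In particular, $\mathbb E_xy^2$ is bounded away from zero in probability.

Now condition on a teacher satisfying (A.2). For $\omega=\theta+\mathrm it$, let $G=(M-\omega)^{-1}$, and let $G_\mu$ be the same matrix with the $\mu$-th term deleted. Put
$$Q_\mu=\tfrac1nF_\mu^\top G_\mu F_\mu,\qquad\tilde Q_\mu=\tfrac1nF_\mu^\top GF_\mu,\qquad L=\tfrac D{nt},\qquad s(\theta)=\tfrac tD\,\mathbb E\operatorname{tr}G.$$
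Then $|Q_\mu|,|\tilde Q_\mu|\le L\chi_\mu$ and $|s|\le1$. The resolvent identity gives
$$\operatorname{tr}(MG)=\sum_\mu y_\mu\tilde Q_\mu,\qquad\tilde Q_\mu=Q_\mu-y_\mu Q_\mu\tilde Q_\mu.\tag{B.7}$$

It also shows that $G-G_\mu$ has trace norm at most $|y_\mu|\|F_\mu\|^2/(nt^2)$. By Burkholder's martingale inequality, $\frac tD\operatorname{tr}G$ therefore fluctuates by $O(1/(t\sqrt n))=O(D^{-1/2}\log d)$ in each $L^p$. Combining this with Lemma A.2,
$$\big\|\tfrac tD\operatorname{tr}G-s\big\|_p+\|Q_\mu/L-s\|_p\lesssim d^{-1/3}.\tag{B.8}$$
W.h.p., $\|M\|$ and the Lipschitz constants in $\theta$ are polynomially bounded. A union bound over a grid then makes both differences $o(1)$, for all $\mu$ and all $|\theta|\le\|M\|+t$.

Fix $c>0$, and suppose $[\theta-t,\theta+t]$ contains $cD$ eigenvalues of $M|_V$. Then
$$t\operatorname{Im}\operatorname{tr}(G|_V)\ge cD/2,\qquad\text{and hence}\qquad\operatorname{Im}s(\theta)\ge c/3.\tag{B.9}$$

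*Case $n\gg D$.* Here $L\to0$. Iterate (B.7) once, and use $n\,\mathbb E[y_1Q_1]=\mathbb E\operatorname{tr}(T(y)G_1)$. For every deterministic $\theta$, this gives
$$n\,\mathbb E[y_1^2Q_1^2]=\mathbb E\operatorname{tr}\big(T(y)(G_1-G)\big)-\mathbb E\operatorname{tr}\big((M-T(y))G\big)+O(nL^3).$$
The first term on the right is $O(D/(nt^2))$. For the second, $\mathbb E\|M-T(y)\|_{\rm F}^2\lesssim D^2/n$ and $\|G\|_{\rm F}\le\sqrt D/t$. Dividing by $nL^2$ and using (B.8),
$$\sup_\theta|s(\theta)|^2\;\mathbb E_xy^2\lesssim D^{-1}+t/\sigma+L+d^{-1/3}\to0.$$
So (B.9) fails w.h.p.

*Case $n\asymp D$.* Here $L\to\infty$. Since $\operatorname{tr}(MG)=\dim V+\omega\operatorname{tr}(G|_V)$, we can rewrite (B.7) as
$$\operatorname{tr}(G|_V)=\frac{n-\dim V}{\omega}-\frac1\omega\sum_\mu\frac1{1+y_\mu Q_\mu}.$$
The first term has nonpositive imaginary part. So (B.9) forces $\sum_\mu|1+y_\mu Q_\mu|^{-1}\ge cD/2$.

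It also forces $\operatorname{Im}Q_\mu\ge cL/4$, while $|Q_\mu|\le2L$. For real $y$ we have $|1+yQ|\ge\max(\operatorname{Im}Q/|Q|,\,|y|\operatorname{Im}Q)$. The same sum is therefore at most $(8/c)\sum_\mu\min(1,1/(L|y_\mu|))$, which is $o_{\mathbb P}(n)$ by (B.6). Again (B.9) fails w.h.p. ∎

## C Deferred Proofs

### C.1 Non-polynomial readouts

Only Lemma B.1 used that $g$ is a polynomial. We show that, in regime (ii), the high Hermite coefficients of $g$ have a negligible effect on $T$.

Let $\kappa=d^{-c}$, with $0<c<1/4$ so small that $a_1\lesssim\kappa$. Let $S_0$ be the component of $S$ in the Wiener chaos of order $2q$. Its kernel is a multiple of the symmetrization of $\sum_i\lambda_iA_i\otimes A_i$. Each flattening of this sum either equals $H$ or splits a copy of $A_i$. By (A.1) and Lemma A.3, all of them have norm $O(\kappa)$ w.h.p.

By the product formula (Nourdin and Peccati, 2012), a product of two chaos variables is a sum of chaos variables whose kernels are the symmetrized contractions of theirs. The coefficients depend only on the orders. So the other nonconstant components of $S$ have kernels built from $\sum_i\lambda_iA_i\otimes_\ell A_i$, with $0<\ell<q$ legs contracted. By (A.1) and Lemma A.3, their Euclidean norms are $\prec d^{-1/2}$.

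Consequently, every $\tilde S=S+s(S^{(j)}-S)$ with $s\in[0,1]$ satisfies $\|\tilde S-S_0\|_2\lesssim\kappa$. By (A.2), $\|S_0\|_2^2=1+O(\kappa)$.

Let $\mathcal DW=\langle\nabla S_0,\nabla W\rangle/(2q)$, so that $\mathbb E[S_0W]=\mathbb E[\mathcal DW]$. If $W$ is a polynomial in $x$ of degree at most $\ell$, each term of $\mathcal DW$ contracts at least one leg of the kernel of $S_0$. It contracts either all of those legs or a proper subset of them. Hence
$$\mathcal DW=W^-+O_{L^2}(\kappa\|W\|_2),\qquad\deg W^-\le\ell-2q,\qquad\|W^-\|_2\lesssim\|W\|_2.\tag{C.1}$$
Taking $W=S_0$ shows that $\|\mathcal D\tilde S-1\|_2\lesssim\kappa$.

**Lemma C.1.** *For all integers $b\ge0$ and $\ell$, there is $p$ with the following property. If $r$ has polynomial growth and is orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree at most $p$, then $|\mathbb E_x[r(\tilde S)W]|\le C_r\kappa^b\|W\|_2$ whenever $\deg W\le\ell$.*

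**Proof.** The cases $b=0$ and $\ell<0$ are trivial. Let $r_1(t)=e^{t^2/2}\int_t^\infty r(s)e^{-s^2/2}ds$, so that $r=tr_1-r_1'$. Both $r_1$ and $r_1'$ have polynomial growth and are orthogonal to polynomials of degree at most $p-2$. Integration by parts gives
$$\mathbb E[r(\tilde S)W]=\mathbb E\big[r_1(\tilde S)\big(\mathcal DW+(\tilde S-S_0)W\big)\big]+\mathbb E\big[r_1'(\tilde S)(\mathcal D\tilde S-1)W\big].$$
By (C.1) and (T1), the case $(b,\ell)$ follows from the cases $(b,\ell-2q)$ and $(b-1,\ell+4q)$. Induct on $b$, and for fixed $b$ on $\ell$. ∎

Now write $g=g_p+r$, where $g_p$ is the Hermite truncation of $g$ at a large fixed degree. It has the same $\nu$ as $g$. Apply Lemma C.1 with $b\ge1/c$:

- to $r$, with $W=1$ and $W=\langle v,F\rangle^2$;
- to $r'$, with $W=(h_k^2-h_j^2)\langle v,F\rangle^2$.

This shows that replacing $g$ by $g_p$ changes $\mathbb E_xy$, $T(y)$ and every $T(\psi_j)$ by $O(1/d)$. Since Lemma A.1 applies to $g$ directly, Lemma B.1 follows. ∎

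### C.2 Proof of Proposition 3.2

With our scaling, $y=\frac12\sum_i\lambda_i(h_i^2-1)$.

**(a)** Fix $d$ with $m\ge2$ and let $n\to\infty$. Then $M\to cI+H$ almost surely. The $A_i$ are linearly independent and not orthogonal, so $HA_1=\sum_i\lambda_i\langle A_i,A_1\rangle A_i$ is not parallel to $A_1$. The error $1-|\langle u_1,\bar A_1\rangle|$ thus has a positive lower limit, while $n_1/n\to0$. For $n=n(d)$ large enough, their ratio exceeds $d$ w.h.p.

**(b)** Condition on a typical teacher. In the eigenbasis of $H$, the variable $z_1y$ equals $c\,\xi_1^2$ with $c\asymp1$, plus an independent term bounded in $L^2$. So w.h.p. some sample has $z_1y_\mu\gtrsim\log d$.

Test $z_1M$ on $x_\mu/\|x_\mu\|$. That sample contributes $\gtrsim d\log d/n$. The other samples contribute $O(1)$, simultaneously for all $\mu$, by a fourth moment bound and a union bound. Hence the top eigenvalue $\theta$ of $z_1M$ is $\gtrsim\sqrt{\log d}$.

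On the other hand, $\mathbb E\|M\bar A_1\|^2\lesssim1+d/n$. Therefore $|\langle u_1,\bar A_1\rangle|\le\|M\bar A_1\|/\theta\to0$.

**(c)** Here $\sqrt{D/n}\le a_1=o(1/d)$. Let $\Lambda=\frac12\sum_{i\ge2}\lambda_i$ and $y^\circ=\frac12\sum_{i\ge2}\lambda_i(h_i^2-\chi)$. Let $F'$ be an independent copy of $F$, and let $v$ be a unit vector independent of $A_2,\dots,A_m$. Averaging over these directions gives
$$\mathbb E\|T(y^\circ)v\|^2\le D^{-2}\,\mathbb E\big|\langle F,F'\rangle^3\langle v,F\rangle\langle v,F'\rangle\big|\lesssim D^{-1/2}\asymp d^{-3}.$$
With Lemma A.1, we obtain $Mv=\Lambda\,T(\chi-1)v+o_{\mathbb P}(1/d)$.

Put $\varrho=\|x\|^2/d-1$. The quantity $q!\,\|F\|^2-\|x\|^{2q}$ is a polynomial in $(\|x\|^2,d)$ of total degree at most $q-1$. Hence $\chi=\text{const}+6\varrho+15\varrho^2+O_{L^2}(d^{-3/2})$. The Hermite recurrence gives $T(\varrho)=(2q/d)I$. So, for a scalar $c$ not depending on $v$,
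$$Mv=cv+15\Lambda\,T(\varrho^2-2/d)\,v+o_{\mathbb P}(1/d).$$

The matrix $T(\varrho^2-2/d)$ has norm $O(1/d)$ and commutes with the rotations of $\mathbb R^d$. It is therefore scalar on the traceless tensors, which form a subspace of dimension $(1-o(1))D$. Testing on $x_1\cdots x_6$ shows that this scalar is $o(1/d)$. Thus $\|(M-c)\bar A_1\|=o_{\mathbb P}(1/d)$.

Now take the unit vector $v$ with $\langle v,F\rangle\propto x_1x_2x_3x_4\sum_{i>4}(x_i^2-1)$. Since $\varrho\sqrt{d/2}$ has fourth moment $3+o(1)$, we get $v^\top T(\varrho^2)v=(6+o(1))/d$. Hence $v^\top(M-c)v=60\Lambda/d+o_{\mathbb P}(1/d)$.

The event $z_1\Lambda\ge1$ has probability bounded away from zero, by the central limit theorem. On it, the top eigenvalue of $z_1(M-c)$ is at least $1/d$, except with probability $o(1)$. In that case $|\langle u_1,\bar A_1\rangle|\le d\,\|(M-c)\bar A_1\|=o_{\mathbb P}(1)$. ∎
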